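# The Complexity of Dynamic Pricing with Log-Log and Log-Linear Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Gupta, Kalas and Perakis solve the single-item pricing problem with $T$ periods, $q$ prices and memory $m$ in time $O(Tq^{m+1})$. They prove it NP-hard when $m=\Omega(T)$, using a demand function built for the reduction. We prove hardness for the log-log and log-linear models used in practice, with positive, decreasing and convex lag coefficients, a constant cost and no business rules.

First, let the own-price effect be seasonal, and fix a ladder that is geometric (log-log) or arithmetic (log-linear). Every nondeterministic polynomial-time computation that uses $n$ cells with $q$ symbols and logarithmic extra space reduces to an instance with memory $n+O(\log\ell)$, where $\ell$ is the input length. Hence the base $q$ of the running time can be lowered for these models, at inverse-polynomial accuracy, if and only if it can be lowered for all pricing problems with polynomially bounded integer profits computable in logarithmic space.

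Second, let demand be stationary, on any fixed ladder with at least two prices. The problem is strongly NP-hard even when $m\le T^\varepsilon$. Its long-run average version, with the accuracy given in binary, is PSPACE-complete. On some instances every optimal price cycle has length $2^{\Omega(m)}$. These results concern exact or high-accuracy optimization, not constant-factor approximation.

*Key words:* Dynamic Pricing, Layered Graph, Log-Log Demand, Computational Complexity

## 1. Introduction

A promotion raises sales in the current week and depresses them in the following weeks. Retailers commonly measure this dip by regressing the logarithm of sales on current and lagged prices, or on their logarithms. Cohen, Gupta, Kalas and Perakis (2020), henceforth CGKP, optimize prices under any such model by finding a heaviest path in a layered graph. Each layer has one node for each of the $q^m$ possible histories of $m$ prices.

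Their hardness theorem (Theorem 1 of the working paper) shows that the problem is NP-hard, even to approximate, when $m=\Omega(T)$. The proof stores a traveling salesman instance in the demand of the last period. It therefore says nothing about a regression model with fading coefficients, and it does not say whether $q^m$ nodes are needed. This leaves a basic question: *does the structure of the estimated models permit a faster algorithm than general demand does?*

### 1.1. Contributions

All our results hold for one item with log-log or log-linear demand. The lag coefficients are positive, strictly decreasing and strictly convex, and there are no business rules.

- *A reduction that preserves the size of the layered graph.*

  Allow a seasonal own-price effect and fix an equally spaced ladder, in the sense of Section 2. Every ladder with two prices qualifies. We simulate any nondeterministic polynomial-time machine that has $n$ cells with $q$ symbols and logarithmic extra space, using memory $n+O(\log\ell)$ (Theorem 1). At inverse-polynomial accuracy, the best exponential base for these models is thus the same as for general pricing problems with polynomially bounded, log-space computable integer profits (Corollary 1). This equivalence needs no complexity hypothesis.

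- *NP-hardness with stationary demand and short memory.*

  On every fixed ladder with at least two prices, the problem is strongly NP-hard without seasonality, even when $m\le T^\varepsilon$ (Theorem 2(a)).

- *PSPACE-completeness and exponentially long cycles.*

  In the same stationary setting, the long-run average problem with accuracy given in binary is PSPACE-complete. There are instances on which every optimal cycle has length $2^{\Omega(m)}$ (Theorem 2(b) and (c)).

Our instances have small lag coefficients and small gaps between optimal values. The polynomial-factor inapproximability of CGKP cannot carry over, because these models have a simple $(m+1)$-approximation (Section 2).

### 1.2. Literature Review

The journal version of CGKP derives its hardness result from weighted Max-3-SAT. Cohen et al. (2017) give a linear programming approximation for promotion planning with lagged prices, and Chen et al. (2017) treat exponentially smoothed reference prices. For peak-end demand, Cohen-Hillel et al. (2023) prove that high-low promotion planning is strongly NP-hard, but polynomial for a single item. Baek et al. (2025) let the reference be the best offer of the last $m$ periods. They find an optimal cycle of length at most $qm$ in polynomial time. Theorem 2 shows that regression models behave very differently. We know of no earlier published hardness proof for the single-item log-log or log-linear model with fading coefficients.

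The multiplicative form matters. With linear demand and nonnegative lag coefficients, the profit is a supermodular quadratic function plus one-variable terms, and a minimum cut maximizes it (Ishikawa 2003; see Ito and Fujimaki 2016 for this method in pricing).

Iwata and Yoshida (2015) introduced completeness under reductions that preserve space up to an additive logarithm, and Lampis (2024) developed related equivalences for pathwidth. Theorem 1 is a result of this kind. We do not assume the Exponential Time Hypothesis or its strong form, since refutations were announced in October 2026 (see MIT Hardness Group et al. 2026).

Orlin (1985) established PSPACE-completeness for periodic problems. Itsykson et al. (2020) prove a related result on string avoidance, and Gottesman and Irani (2009) study translation-invariant energy minimization. For convex repulsive pair interactions on a line, optimal configurations are evenly spaced (Hubbard 1978). Our interactions are small perturbations of convex ones.

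We borrow five ideas:

- the Wiener–Hopf factorization of a random walk (Feller 1971, Chapter XII);
- balanced coding with logarithmic redundancy (Knuth 1986);
- the bracket matching of Greene and Kleitman (1976);
- multiplication by a commutator, in the spirit of Ben-Or and Cleve (1992);
- integer sets with distinct triple sums (Bose and Chowla 1962).

**Structure of the paper.** Section 2 states the model. Section 3 converts a class of quadratic minimization problems into pricing problems. Sections 4 and 5 treat seasonal and stationary demand, and Section 6 concludes. One simulation argument is deferred to Appendix A.

## 2. Model and Assumptions

Fix rational prices $P_0>P_1>\dots>P_{q-1}$ with $q\ge2$, and a rational unit cost $0\le c<P_{q-1}$. Prices before period 1 equal $P_0$. Demand and profit in period $t$ are given by

$$\log d_t=f_t(p_t)+\sum_{k=1}^m\beta_k\,h(p_{t-k}),\qquad \pi_t=(p_t-c)\,d_t. \tag{1}$$

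Here $h(p)=\log p$ in the log-log model and $h(p)=p$ in the log-linear model. These are models (27) and (28) of the CGKP working paper. As there, no form is imposed on $f_t$. The input lists the rational numbers $\beta_k$ and $f_t(P_i)$, and $\mathrm{OPT}$ denotes the maximum of $\sum_{t=1}^T\pi_t$.

An instance is *stationary* if $f_t$ does not depend on $t$. With two prices, a stationary log-log instance has the constant-elasticity form $d_t=a\,p_t^{-\beta_0}\prod_kp_{t-k}^{\beta_k}$. The ladder is *equally spaced* if the numbers $h(P_i)$ form an arithmetic progression.

**Assumptions.** We call an instance *regular* if it satisfies two conditions.

1. With $\beta_{m+1}=\beta_{m+2}=0$, we have $\beta_k-2\beta_{k+1}+\beta_{k+2}>0$ for $1\le k\le m$. In particular, $\beta_1>\dots>\beta_m>0$.
2. For every choice of current and past prices, $1/3\le\pi_t\le3$.

Both conditions narrow the class of instances, so they strengthen the hardness results.

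Profits may be irrational. We therefore use the following decision problem: given rationals $\theta$ and $\eta>0$, distinguish $\mathrm{OPT}\ge\theta+\eta$ from $\mathrm{OPT}\le\theta-\eta$. Any algorithm that finds an optimal plan solves it, since a given plan can be evaluated to any precision in polynomial time. Hardness is *strong* if all numerators and denominators, including those of $\eta$, are polynomially bounded.

A factor $m+1$ is always attainable on regular instances. The profit of period $t$ is at most its best value after $m$ periods at $P_0$. For any residue class modulo $m+1$, charging $P_0$ outside the class lets us attain this bound in every period of the class. The best class earns at least $\mathrm{OPT}/(m+1)$.

## 3. Quadratic Representation

Measure the depth of a discount by

$$x(p)=\frac{h(P_0)-h(p)}{h(P_0)-h(P_1)}.$$

Let $X$ be the set of depths and $\kappa=\max X$. The set $X$ always contains 0 and 1. For an equally spaced ladder, $X=\{0,1,\dots,\kappa\}$ and $\kappa=q-1$.

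We will realize costs of the form

$$H(x)=\sum_{t=1}^{T_0}\Big(\sum_{d=1}^m w_d\,x_tx_{t-d}+u_t(x_t)\Big), \tag{2}$$

where $x\in X^{T_0}$ is extended by zeros. For a periodic sequence $x\in X^{\mathbb Z}$ and $u_t=u$, let $\bar H(x)$ be the average of the summand in (2) over a period. Let $\bar\Pi(x)$ be the corresponding average profit.

### 3.1. Constructing the lag coefficients

Vectors indexed by lags are extended by zeros beyond $m$. We write $\nabla^2w_d=w_d-2w_{d+1}+w_{d+2}$, $N=m+1$ and $W=\sum_dw_d$. Call $w$ *admissible* if $w=K\omega+v$, where

- $\omega$ is an integer vector with $\omega_m=2$, $\sum_d\omega_d\le2N^2$, and $\nabla^2\omega_d\ge0$ for all $d\ge1$;
- $v_d\in\{-1,0,1\}$ for all $d$;
- $K\ge30N^2$ is an integer.

An admissible $w$ is positive and decreasing, but it need not be convex.

**Proposition 1.** *For every admissible $w$ there are a probability vector $(b_1,\dots,b_m)$ and a number $\lambda\in[1/(2W),1/W]$ such that*

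$$b_d-\sum_kb_kb_{k+d}=\lambda w_d\quad(d\ge1),\qquad 1+\sum_kb_k^2=2\lambda W, \tag{3}$$

*and $\nabla^2b_d\ge\lambda$ for $1\le d\le m$. They can be computed to error $2^{-j}$ in time polynomial in $m$, $\log W$ and $j$.*

*Proof.* For a nonincreasing probability vector $b$, put

$$\lambda(b)=\frac{1+\sum_kb_k^2}{2W},\qquad b'_d=\lambda(b)\,w_d+\sum_kb_kb_{k+d}.$$

The vector $b'$ is nonnegative and nonincreasing. Its sum is $\frac12(1+\sum b_k^2)+\frac12(1-\sum b_k^2)=1$. By Brouwer's theorem the map $b\mapsto b'$ has a fixed point, which satisfies (3).

Taking second differences in (3) gives

$$\nabla^2b_d=\lambda\nabla^2w_d+\sum_kb_k\nabla^2b_{k+d}.$$

We have $\nabla^2b_m=b_m=\lambda w_m\ge\lambda$. For $d<m$ we use downward induction and keep only the term $k=m-d$ of the sum. Since $\nabla^2w_d\ge-4$, $w_m\ge K$ and $W\le3KN^2$,

$$\nabla^2b_d\ge-4\lambda+b_m^2\ge\lambda\Big(-4+\frac{w_m^2}{2W}\Big)\ge\lambda\Big(-4+\frac K{6N^2}\Big)\ge\lambda.$$

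To compute $b$, let $F(z)=1-\sum_kb_kz^k$. By (3),

$$z^mF(z)F(1/z)=\lambda C(z),\qquad C(z)=z^m\Big(2W-\sum_dw_d(z^d+z^{-d})\Big).$$

All $b_k$ are positive and their sum is 1. Hence the only zero of $F$ in the closed unit disc is a simple zero at 1. It follows that $F(z)=(1-z)\prod_\zeta(1-z/\zeta)$, where $\zeta$ runs over the zeros of $C$ with $|\zeta|>1$, counted with multiplicity.

The zeros of an integer polynomial can be approximated in time polynomial in its degree, its coefficient length and the number of bits required (Pan 2002). Distinct zeros are at distance at least $2^{-\mathrm{poly}}$ in the first two of these parameters (Mahler 1964, applied to the squarefree part). Since $\zeta$ and $1/\bar\zeta$ are distinct zeros of $C$, polynomial precision identifies the zeros outside the disc. Expanding the product loses $O(m)$ bits. $\square$

Probabilistically, $b$ is the law of the ladder height of a symmetric random walk whose step probabilities are proportional to $w$.

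### 3.2. From costs to profits

**Proposition 2.** *Let $w$ be admissible, let $u_t$ and $u$ be integer functions on $X$ bounded in absolute value by $U\ge1$, and let $0<\eta<1$.*

*(a) For any $T\ge T_0+m$, one can construct a regular instance with horizon $T$ and memory $m$, and a rational $\mu>0$, such that*

$$\big|\mathrm{OPT}-(T-\mu\min H)\big|\le\mu\eta.$$

*(b) One can construct a regular stationary instance with memory $m$, and a rational $\mu>0$, such that every periodic $x$ satisfies*

$$\big|\bar\Pi(x)-(1-\mu\bar H(x))\big|\le\mu\eta.$$

*The time is polynomial in $m$, $T$ and $\log(WU/\eta)$. All numerators and denominators are polynomially bounded in $T$, $W$, $U$ and $1/\eta$. In (b), read $T=1$ in these bounds.*

*Proof.* Take $b$ and $\lambda$ from Proposition 1. Let $\mu$ be a small power of $1/2$, and put

$$\delta=\sqrt{\mu/\lambda},\qquad z_t=x_t-\sum_kb_kx_{t-k},\qquad \nu_t(x)=-\lambda\big(Wx^2+u_t(x)\big).$$

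Set $\beta_k=\delta b_k/(h(P_0)-h(P_1))$ and

$$f_t(p)=-\log(p-c)-h(P_0)\sum_k\beta_k+\delta x(p)+\delta^2\nu_t(x(p)). \tag{4}$$

Then $\pi_t=\exp(\delta z_t+\delta^2\nu_t(x_t))$.

In (a), we omit the last two terms of (4) for $t>T_0$. A discount after $T_0$ then leaves the current profit unchanged and can only lower later profits. We may thus assume that $x_t=0$ for $t>T_0$. The formula for $\pi_t$ then holds in every period, with $\nu_t=0$ for $t>T_0$.

Both $|z_t|$ and $|\nu_t|$ are at most $V=\kappa^2+U$. If $\delta\le1/(2V)$, Taylor's theorem gives

$$\Big|\pi_t-1-\delta z_t-\delta^2\big(\tfrac12z_t^2+\nu_t(x_t)\big)\Big|\le4\delta^3V^3. \tag{5}$$

Sum over the horizon in (a), or over a period in (b). Since $\sum b_k=1$, we have $\sum_tz_t=0$. By (3),

$$\frac12\sum_tz_t^2=\lambda\Big(W\sum_tx_t^2-\sum_dw_d\sum_tx_tx_{t-d}\Big).$$

The second-order terms in (5) therefore total $-\mu H(x)$ in (a), and average $-\mu\bar H(x)$ in (b). Choose $\mu$ so that $\delta\le\eta/(16TWV^3)$. The accumulated error is then at most $\mu\eta/2$.

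All profits lie in $[1/e,e]$, and the second differences of $\beta$ are at least $\delta\lambda/(h(P_0)-h(P_1))$. We can thus round $\beta_k$ and $f_t(p)$ to a dyadic grid whose spacing is inverse polynomial in $T,W,U,1/\eta$. This preserves regularity and changes the value of every plan by at most $\mu\eta/2$. $\square$

## 4. Seasonal Demand

In this section the ladder is equally spaced, so $X=\{0,\dots,\kappa\}$.

A *$q$-machine* is a fixed nondeterministic Turing machine that runs in polynomial time. Its read-only input has length $\ell$ and includes a number $n$ in unary. It has a main tape of $n$ cells over exactly $q$ symbols, and $O(\log\ell)$ further bits of work space.

The cost (2) will allow us to copy a block of depths from one stretch of the horizon to the next, but only while their sum is conserved. We first put computations into a form that respects this restriction.

### 4.1. Computations with a conserved sum

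An instance of the *token problem* has registers that each hold between 0 and $\kappa$ tokens, prescribed initial and final contents, and a list of instructions. An instruction is a sequence of moves, and a move carries one token from one register to another. The instance is feasible if some of the instructions, executed in the listed order, produce the final contents without any register leaving its range.

**Proposition 3.** *Acceptance by a $q$-machine reduces in polynomial time to the token problem with $n+O(\log\ell)$ registers.*

The proof is in Appendix A.

We next make the operations local. A *list program* acts on an ordered list of entries in $X$, with prescribed initial and final lists. It is a fixed sequence of three kinds of operation, each at specified positions.

- A *split* replaces an entry by any two adjacent entries with the same sum.
- A *merge* replaces two adjacent entries by their sum, which must lie in $X$.
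- A *test* requires two entries, not necessarily adjacent, to be equal.

The program is feasible if some choice of splits satisfies all these requirements.

**Proposition 4.** *The token problem with $n$ registers reduces in polynomial time to feasibility of a list program that never has more than $n+4$ entries.*

*Proof.* The list consists of a control entry equal to 1, followed by the registers. At the start of an instruction, split the control entry into $(z,1-z)$. Merge it again at the end. The bit $z$ records whether the instruction is executed.

Consider a move from register $i$ to register $j>i$; the other direction is symmetric. Split off a *carrier* to the right of register $i$, and test that it equals $z$. To pass the carrier across a register with content $a$, perform

$$(z,a)\to(z,a_1,a_2)\to(z+a_1,a_2)\to(a_3,a_4,a_2)\to(a_3,a_4+a_2),$$

and test that the new carrier $a_4+a_2$ equals $z$. Conservation of the sum then forces $a_3=a$.

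This passage is always possible. Take $(a_2,a_4)=(z,0)$ if $a\ge1$, and $(a_2,a_4)=(0,z)$ if $a=0$.

Finally, merge the carrier into register $j$. The whole procedure transfers exactly $z$ tokens, and it is feasible exactly when registers $i$ and $j$ stay in range. $\square$

### 4.2. Constructing the cost

**Proposition 5.** *Given a list program with at most $n$ entries at any time, one can construct in polynomial time a cost (2) and an integer $\theta$ with the following properties. The vector $w$ is admissible, $m\le n+12\kappa+3$, and all data are polynomially bounded integers. Moreover, $\min H\le\theta$ if the program is feasible, and $\min H\ge\theta+1$ otherwise.*

*Proof.* Put $L=2\kappa$ and $G=2L+1$. Let $N$ be the least odd integer with $N\ge n+3G$, and let $m=N-1$. Arrange the periods in rows $0,\dots,R$, so that period $rN+i$ lies in row $r$ and column $i\in\{1,\dots,N\}$. Thus $T_0=(R+1)N$.

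*Step 1: The layout.* In each row we designate some columns as *occupied*. They hold the entries of the list, in order. The other columns are *empty* and must hold 0. Rows 0 and $R$ must hold the initial and final lists. Call a sequence $x$ *legal* if it meets these requirements.

Each row $r\ge1$ differs in layout from its predecessor only on an *active pair* of adjacent columns. On this pair it shifts an entry by one column, splits an entry, or merges two entries. We arrange that:

- the $L$ columns immediately on one side of the pair, called the *buffer*, are empty in both rows;
- the active column next to the buffer is empty in at least one of the two rows.

Between operations the entries occupy an initial segment of the columns. We can translate a suffix of the list by any distance of at least $2L$ into empty space, one entry at a time, leading entry first. Each travelling entry is alone in an interval of at least $2L+1$ columns, so each of its shifts has a buffer on one side.

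For a split or a merge, translate the later entries $G$ columns to the right. Perform the operation with the buffer on its right, placing a merged entry in the left active column. Then close the gap, which has length $G-1$ or $G+1$.

For a test, open a gap of $G$ columns after each of the two entries. Perform $\Gamma$ *loops* and then close the gaps. A loop has four rows: one entry shifts right, the other shifts right, the first shifts back, and the second shifts back. We choose $\Gamma$, and which entry goes first, below.

*Step 2: Enforcing the operations.* Let $s$ be the sum of the initial list, and put

$$e_t=x_{t-N+1}+\dots+x_t-s,\qquad \Delta_t=x_t-x_{t-N}=e_t-e_{t-1}.$$

Let $\tau,\tau+1$ be the active periods of row $r$. Let $\Delta_*$ be the value of $\Delta$ at the active period next to the buffer, and define

$$\Phi_r=\sum_{t\in\text{row }r}e_t^2-\Delta_*^2.$$

On legal sequences $\Delta_*^2$ is the square of a single variable, because that column is empty in one of the two rows.

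If the buffer is on the right, then $e_{\tau+1},\dots,e_{\tau+L}$ have a common value $e$, and $e_\tau=e-\Delta_*$. If it is on the left, then $e_{\tau-L},\dots,e_{\tau-1}$ have a common value $e$, and $e_\tau=e+\Delta_*$. These $L+1$ terms, together with $-\Delta_*^2$, contribute

$$(L+1)e^2\mp2e\Delta_*.$$

This is zero if $e=0$. Otherwise it is at least 1, since $e$ is an integer and $|\Delta_*|\le\kappa$. Hence $\Phi_r$ is a nonnegative integer, and it vanishes exactly when $e_t=0$ for every $t\ne\tau$ in the row.

We have $e_N=0$, and $\tau$ is never the last period of a row. Therefore all the $\Phi_r$ vanish exactly when each row copies its predecessor outside the active pair and conserves the sum of that pair. Call such a legal sequence *faithful*. Faithful sequences correspond to executions of the program in which the tests are ignored.

*Step 3: Enforcing the tests.* Let $\rho_d=1$ for even $d$ with $2\le d\le N-3$, and let $\rho_d=0$ for the other residues $d$ modulo $N$. Put $v_d=\rho_d-\rho_{N-d}$. Since $N$ is odd, $v_d=(-1)^d$ for $2\le d\le N-2$. Define

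$$\Psi_r=\sum_{t\in\text{row }r}\Delta_t\sum_{d=1}^{N-1}\rho_dx_{t-d}.$$

We always have $|\Psi_r|\le\kappa^2N^2$.

In a faithful sequence, a row that shifts the value $a$ from column $i$ to column $i+1$ has

$$\Psi_r=a\sum_{j\ne i,i+1}(\rho_{i+1-j}-\rho_{i-j})\,\xi_j,$$

where $\xi_j$ is the content of column $j$. The opposite shift gives the negative of this expression. The two active columns do not interact, because $\rho_1=\rho_{N-1}=0$.

Consider a loop on entries $a$ and $a'$, where $a'$ starts $d$ columns to the right of $a$. The layout ensures that $3\le d\le N-3$. The contributions of all other entries cancel over the loop. If $a$ moves first, the four rows contribute

$$aa'\big[(\rho_{1-d}-\rho_{-d})+(\rho_d-\rho_{d-1})-(\rho_{-d}-\rho_{-d-1})-(\rho_{d+1}-\rho_d)\big].$$

This equals

$$-aa'(v_{d-1}-2v_d+v_{d+1})=4(-1)^daa'.$$

If $a'$ moves first, the sign is reversed. We choose the order that gives $-4aa'$.

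*Step 4: The gap.* On legal sequences define

$$E(x)=\sum_{r=1}^R(K\Phi_r+\Psi_r)+\sum_{\text{tests}}2\Gamma(a^2+a'^2),$$

where $a$ and $a'$ are read in the row preceding the loops of the test.

Let $B$ be $\kappa^2N^2$ times the number of rows outside loops. This number does not depend on $\Gamma$. Set

$$\Gamma=B+1,\qquad K=30N^2+\kappa^2N^2R+B+1.$$

For a faithful sequence, $E$ is within $B$ of $\sum_{\text{tests}}2\Gamma(a-a')^2$. So $E\le B$ if all tests pass, and $E\ge B+2$ otherwise. For any other legal sequence, $E\ge K-\kappa^2N^2R\ge B+1$.

*Step 5: The form of the cost.* Put $y_t=e_t+s$. Apart from constants and one-variable terms, $E$ is

$$\sum_{t=N+1}^{T_0}\Big(Ky_t^2+\Delta_t\sum_d\rho_dx_{t-d}\Big).$$

Extend this sum to all $t\in\mathbb Z$. The new terms involve only rows 0 and $R$, so they are constant on legal sequences. The extended sum is

$$KN\sum_tx_t^2+\sum_{d=1}^m\big(2K(N-d)+v_d\big)\sum_tx_tx_{t-d}.$$

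Thus on legal sequences $E$ has the form (2), with the admissible vector $w_d=2K(N-d)+v_d$. Legality restricts each variable separately, so we can enforce it by adding polynomially large penalties to the functions $u_t$. Take $\theta=B$. $\square$

### 4.3. Hardness Result

**Theorem 1.** *Fix either demand model, an equally spaced ladder with $q\ge2$ prices, and a $q$-machine. From an input of length $\ell$ with tape length $n$, one can construct in polynomial time a regular seasonal instance with*

$$m\le n+O(\log\ell),$$

*and rationals $\theta$ and $\eta>0$, such that $\mathrm{OPT}\ge\theta+\eta$ if the machine accepts and $\mathrm{OPT}\le\theta-\eta$ otherwise. All numerators and denominators are polynomially bounded in $\ell$.*

*Proof.* Apply Propositions 3, 4 and 5, and call the resulting threshold $\theta_0$. Then apply Proposition 2(a) with tolerance $1/4$. Take $\theta=T-\mu(\theta_0+\frac12)$ and $\eta=\mu/4$. $\square$

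A layer of the resulting graph has at most $q^n\,\mathrm{poly}(\ell)$ nodes. Up to a polynomial factor, this is the number of configurations of the machine.

Define a *log-space pricing problem* as follows. It has $q$ prices, and $T$ and $m$ are given in unary. The profit of period $t$ is a polynomially bounded integer. A fixed algorithm computes it in logarithmic space from the input, $t$ and $(p_t,\dots,p_{t-m})$. The problem may include the CGKP limits on the number and spacing of price changes.

**Corollary 1.** *Fix either demand model and an equally spaced ladder. For every $\gamma>1$ the following are equivalent.*

*(i) The optimal profit of regular instances can be computed to additive error $\eta$ in time $\gamma^m\,\mathrm{poly}(\ell,1/\eta)$.*

*(ii) The optimal profit of every log-space pricing problem can be computed exactly in time $\gamma^m\,\mathrm{poly}(\ell)$.*

*Proof.* Assume (i). A $q$-machine can guess the prices in order and keep the last $m+1$ of them on its main tape. The accumulated profit and the counters for the business rules take $O(\log\ell)$ bits. By Theorem 1, we can compare the optimum with any integer in time $\gamma^{m+O(\log\ell)}\mathrm{poly}(\ell)$. Binary search gives (ii).

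Assume (ii). In a regular instance, write

$$\log\pi_t=g_t(p_t)-\sum_k\beta_k\big(h(P_0)-h(p_{t-k})\big).$$

By regularity, $|g_t|\le\log3$, and the subtracted terms are nonnegative with sum at most $2\log3$. Round all these terms to a grid of spacing $1/\mathrm{poly}(\ell,1/\eta)$, and tabulate the rounded exponential function on that grid. After scaling, this is a log-space pricing problem with the same memory. Its optimum determines $\mathrm{OPT}$ to error $\eta$. $\square$

The first half of the proof also applies to $k$ interacting items whose joint profit meets the same conditions. They reduce to one regular item with memory $k(m+1)+O(\log\ell)$.

**Corollary 2.** *Fix either demand model and an equally spaced ladder.*

*(a) If Corollary 1(i) holds for some $\gamma<q$, then for some $\varepsilon>0$ satisfiability of CNF formulas with $n$ variables and unrestricted clause width can be decided in time $(2-\varepsilon)^n\mathrm{poly}(\ell)$.*

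*(b) Suppose that, for some $\varepsilon>0$, regular instances with $m\le(\log T)^{1+\varepsilon}$ can be solved to error $\eta$ in time polynomial in their size and $1/\eta$. Then CNF formulas of length $\ell$ can be decided in time $2^{O(\ell^{1/(1+\varepsilon)})}$.*

*Proof.* A $q$-machine guesses an assignment and checks the clauses one at a time. It can store $b=\lfloor a\log_2q\rfloor$ bits in each block of $a$ cells. If $\gamma<q$, then $\gamma^{a/b}<2$ for a large constant $a$. This proves (a).

For (b), the same reduction has $m=O(\ell)$. Proposition 2(a) lets us enlarge the horizon to $T=2^{O(\ell^{1/(1+\varepsilon)})}$, so that $m\le(\log T)^{1+\varepsilon}$. The size of the instance and $1/\eta$ remain polynomial in $T$. $\square$

The conclusion of (b) contradicts the Satisfiability Hypothesis of Stearns and Hunt (1990), which excludes time $O(2^{\ell^{1-\varepsilon'}})$ for every $\varepsilon'>0$. In the other direction, the layered graph gives polynomial time when $m=O(\log T)$.

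## 5. Stationary Demand

We now allow any ladder with at least two prices and remove seasonality. Let $g^*=\max_x\bar\Pi(x)$, where $x$ ranges over periodic sequences. The maximum is attained by a simple cycle in the graph of price histories, so by a plan of period at most $q^m$.

For a regular stationary instance,

$$|\mathrm{OPT}-Tg^*|\le3m. \tag{6}$$

For the lower bound on $\mathrm{OPT}$, follow an optimal cycle from its best starting phase. For the upper bound, repeat an optimal $T$-period plan. In both cases the initial history affects at most $m$ periods. Thus $g^*$ is the optimal long-run average profit.

### 5.1. Encoding words by promotion dates

A *pattern* consists of a finite alphabet $\Sigma$ and relations $R_1,\dots,R_n\subseteq\Sigma^2$, with $n\ge3$, that satisfy two conditions.

1. The relation $R_1$ contains no pair $(\sigma,\sigma)$, and never contains both $(\sigma,\sigma')$ and $(\sigma',\sigma)$.
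2. Each $R_k$ contains either all pairs $(\sigma,\sigma)$ or none of them.

A finite or infinite word is *valid* if $(\sigma_j,\sigma_{j+k})\in R_k$ whenever $1\le k\le n$ and both letters exist.

**Proposition 6.** *From a pattern one can construct in polynomial time an admissible $w$ with $m\le n\,\mathrm{poly}(|\Sigma|)$ and an integer function $u$, both polynomially bounded, with the following properties.*

*(a) If there is a periodic valid word, then $\bar H(x)=0$ for some periodic $x$.*

*(b) If there is no valid word of length $L_0$, then $\bar H(x)\ge1/(L_0m)$ for every periodic $x$.*

*(c) If there is no valid word of period at most $P$, then $\bar H(x)\ge1/P$ for every $x$ of period $P$.*

*Proof.* Identify $\Sigma$ with $\{1,\dots,|\Sigma|\}$. Put $M=3|\Sigma|^2+1$ and

$$o(\sigma)=\sigma+M\sigma^2+M^2\sigma^3.$$

A sum of three values of $o$ determines the first three power sums of the letters, and hence their multiset. We will use the following consequence:

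$$o(b)+o(b')-o(a)-o(a')=o(\sigma')-o(\sigma)\ \Longrightarrow\ \{b,b'\}\cap\{a,a'\}\ne\emptyset. \tag{7}$$

Indeed, the multisets $\{b,b',\sigma\}$ and $\{a,a',\sigma'\}$ agree, and $\sigma'$ can account for only one of $b,b'$. Similarly, a nonzero difference $o(\sigma')-o(\sigma)$ determines the pair $(\sigma,\sigma')$.

Let $A=\max o$, $\Lambda=8A$, $N=n\Lambda+4A$, $N'=12A$ and $m=N-1$. Define

$$D_k=\{k\Lambda+o(\sigma')-o(\sigma):(\sigma,\sigma')\in R_k\}.$$

Call a distance $d\in\{1,\dots,m\}$ *forbidden* if it lies in no $D_k$.

For a binary sequence $x$, let $y_t$ and $y'_t$ count the ones in the last $N$ and the last $N'$ periods up to $t$. With $K=30N^2$, put

$$E_t=K(y_t-n)(y_t-n-1)+K(y'_t-1)(y'_t-2)+x_t\sum_{d\text{ forbidden}}x_{t-d}.$$

Each $E_t$ is a nonnegative integer. For periodic binary $x$, its average equals $\bar H(x)$ for a suitable integer function $u$ on $\{0,1\}$ and the admissible vector

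$$w_d=2K(N-d)+2K(N'-d)^++\mathbf 1[d\text{ is forbidden}].$$

Give every other depth the value $u(0)$. Replacing such depths by 0 preserves the period and cannot increase $\bar H$. It therefore suffices to consider binary sequences. We call the periods with $x_t=1$ promotions.

For (a), place promotions at $t_j=j\Lambda+o(\sigma_j)$. We have

$$t_{j+n}-t_j\le N\le t_{j+n+1}-t_j,\qquad t_{j+1}-t_j\le N'\le t_{j+2}-t_j.$$

Hence $y_t\in\{n,n+1\}$ and $y'_t\in\{1,2\}$. No forbidden distance occurs, so every $E_t$ vanishes.

For (b) and (c), suppose that $E_t=0$ throughout an interval $I$. List the promotions in $I$ in increasing order as $t_j$. There are at least $\lfloor|I|/N'\rfloor$ of them, and consecutive ones are at most $N'$ apart. Each gap therefore lies in $D_1$, so

$$t_{j+1}-t_j=\Lambda+o(b_j)-o(a_j)$$

for a unique pair $(a_j,b_j)\in R_1$.

A sum of $k\le3$ consecutive gaps is less than $N$ and within $3A$ of $k\Lambda$. It must lie in $D_k$. For $k=2$, implication (7) shows that $b_j=a_{j+1}$ or $b_{j+1}=a_j$. Call $j$ *forward* in the first case and *backward* in the second. Condition 1 prevents both from holding.

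Consecutive indices have the same direction. To see this, consider the sum of the three gaps $j$, $j+1$ and $j+2$.

- If $j$ is forward and $j+1$ is backward, then $b_j=a_{j+1}=b_{j+2}$. The sum is $3\Lambda+o(a_{j+1})+o(b_{j+1})-o(a_j)-o(a_{j+2})$.
- If $j$ is backward and $j+1$ is forward, then $a_j=b_{j+1}=a_{j+2}$. The sum is $3\Lambda+o(b_j)+o(b_{j+2})-o(a_{j+1})-o(b_{j+1})$.

In each case, condition 1 makes the two added letters different from the two subtracted letters. This contradicts (7).

Reflecting the promotion dates preserves all distances, so we may assume that every index is forward. Then $t_j=\text{const}+j\Lambda+o(\sigma_j)$ for a word $\sigma$.

For $k\le n$, the distance $t_{j+k}-t_j$ is less than $N$ and within $A$ of $k\Lambda$, so it lies in $D_k$. If $\sigma_j\ne\sigma_{j+k}$, uniqueness of differences gives $(\sigma_j,\sigma_{j+k})\in R_k$. If the two letters are equal, condition 2 gives the same conclusion. Thus the word is valid.

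Under the hypothesis of (b), every interval of $L_0N'$ periods therefore contains a $t$ with $E_t\ge1$. Since $N'\le m$, this proves (b).

For (c), suppose that $x$ has period $P$ and all $E_t$ vanish. Take $I=\mathbb Z$. The gaps have period at most $P$, and so does the valid word that they determine. Under the hypothesis of (c) this is impossible, so some $E_t\ge1$ in each period of $x$. $\square$

### 5.2. Hardness Result

**Theorem 2.** *Fix either demand model and any ladder with at least two prices. The following hold for regular stationary instances.*

*(a) For every $\varepsilon>0$, the decision problem with $T$ in unary is strongly NP-hard on instances with $m\le T^\varepsilon$.*

*(b) With $\theta$ and $\eta$ in binary, distinguishing $g^*\ge\theta+\eta$ from $g^*\le\theta-\eta$ is PSPACE-complete. So is the $T$-period decision problem with $T$ in binary.*

*(c) There are a constant $c_0>0$ and instances with arbitrarily large $m$, of size polynomial in $m$, on which every periodic plan attaining $g^*$ has period at least $2^{c_0m}$.*

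*Proof.* Let $\varphi(Y,Y')$ be a CNF formula on two equally long blocks of variables, with $r\ge3$ clauses. *Periodic satisfiability* asks whether

$$\bigwedge_{j\in\mathbb Z}\varphi(Y^j,Y^{j+1})$$

is satisfiable. This problem is PSPACE-hard (see Orlin 1985). To see this, let $\varphi$ describe one step of a clocked polynomial-space machine that restarts when it accepts and has no successor when it rejects or runs out of time.

We form a pattern with $n=2r-1$. A letter is a clause index $i\in\{0,\dots,r-1\}$ together with a literal of clause $i$. Two letters with indices $i$ and $i'$ are related by $R_k$ when:

- $i'\equiv i+k\pmod r$; and
- their literals, read in copies $0$ and $\lfloor(i+k)/r\rfloor$ of $\varphi$ respectively, are not complementary.

Condition 1 holds because $r\ge3$. Condition 2 holds because $R_r$ contains every pair $(\sigma,\sigma)$ and no other $R_k$ contains any.

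Only equal or adjacent copies of $\varphi$ share variables. A valid word indexed by $\mathbb Z$ is thus a consistent choice of one literal from every clause, and it exists exactly when the infinite formula is satisfiable.

Any valid word of length $|\Sigma|^n+n$ repeats a block of $n$ letters, and so yields a periodic valid word. A satisfiable instance therefore has a periodic valid word. An unsatisfiable one has no valid word of length $L_0=|\Sigma|^n+n$. If $\varphi$ does not involve $Y'$, we may take $L_0=2r$ instead, since a word of this length covers a whole copy of $\varphi$.

Apply Proposition 6, and then Proposition 2(b) with tolerance $\eta_0=1/(4L_0m)$. We obtain

$$g^*\ge1-\mu\eta_0\ \text{ if satisfiable},\qquad g^*\le1-3\mu\eta_0\ \text{ otherwise}.$$

By (6), for any $T\ge6m/(\mu\eta_0)$ the two cases are also separated by the $T$-period problem, with $\theta=T(1-2\mu\eta_0)$ and $\eta=T\mu\eta_0/2$.

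(a) Start from ordinary satisfiability, so that $L_0=2r$. All numbers are then polynomially bounded. We may choose a polynomially bounded $T$ that also satisfies $T\ge m^{1/\varepsilon}$.

(b) Start from periodic satisfiability. Then $L_0$, $1/\mu$ and $T$ have polynomially many bits, which proves hardness. For membership, guess a cycle of length at most $q^m$, or a plan of length $T$, one price at a time. Store the current and initial histories, a counter, and the profit to polynomially many bits. This takes polynomial space, and Savitch's theorem removes the nondeterminism.

(c) We use a pattern that counts in binary. Its 36 letters are the tuples $(\phi,\chi,a,b)\in\mathbb Z_3^2\times\{0,1\}^2$. Primes denote the second letter of a pair.

- For $k<n$, the relation $R_k$ requires $\chi'-\chi\in\{0,1\}$.
- The relation $R_1$ also requires $\phi'=\phi+1$. In addition, it requires $b'=1$ if $\chi'\ne\chi$, and $b'=ab$ otherwise.
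- The relation $R_n$ requires $\chi'=\chi+1$ and $a'=a\oplus b$.

Both conditions on a pattern hold. In a valid word indexed by $\mathbb Z$, the coordinate $\chi$ cannot increase twice within $n$ steps, and it must increase once. Its runs therefore have length exactly $n$.

Read the bits $a$ of a run as a binary number, least significant bit first. The bits $b$ are the carries produced by adding 1, so each run spells the successor of the previous number modulo $2^n$. Periodic valid words thus exist, and all of them have period at least $2^n$.

The alphabet is fixed, so Proposition 6 gives $m=O(n)$. Apply Proposition 2(b) with tolerance $\eta_0=2^{-n-2}$. Some periodic plan earns at least $1-\mu\eta_0$ per period. By Proposition 6(c), every plan of period less than $2^n$ earns at most $1-3\mu\eta_0$. $\square$

Appending zero lag coefficients in (a) gives strong NP-hardness with $m=T$. This is the regime of the CGKP theorem, now under the nonnegative and nonincreasing coefficients that they assume for these models.

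## 6. Conclusion

Fading lag coefficients do not make log-log or log-linear pricing easy to solve exactly. With seasonality and an equally spaced ladder, these models reproduce any log-space pricing problem at the cost of an additive logarithm in the memory. Without seasonality they remain strongly NP-hard, their long-run version is PSPACE-complete, and their optimal cycles can be exponentially long.

Two questions remain. We do not know whether Theorem 1 holds for stationary demand, or for ladders that are not equally spaced. Our reductions also let $\sum_k\beta_k$ tend to zero, and it would be useful to prove the same results with this sum fixed at an empirically typical value.

## A. Proof of Proposition 3

**A balanced encoding.** Identify the tape symbols with $0,\dots,\kappa$. Represent a word $a\in\{0,\dots,\kappa\}^n$ by $n\kappa$ brackets, where cell $i$ contributes $a_i$ closing brackets followed by $\kappa-a_i$ opening brackets. Match the brackets in the usual way. The unmatched ones consist of some closing brackets followed by some opening brackets.

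Put $s=\lfloor n\kappa/2\rfloor$ and $D=\sum_ia_i-s$. If $D\ge0$, reverse the last $D$ unmatched closing brackets. If $D<0$, reverse the first $-D$ unmatched opening brackets. There are enough of them, because the number of unmatched closing brackets minus the number of unmatched opening brackets is $2D$ or $2D-1$. The matching does not change.

Within a cell the unmatched brackets are consecutive. The matched closing brackets precede them, and the matched opening brackets follow them. The new string therefore represents a word $\hat a$, whose sum is $s$. We recover $a$ from $(\hat a,D)$ by undoing the reversals. Whether a bracket is unmatched, and its rank among unmatched brackets, can be found with counters. Each symbol of $\hat a$ is thus computable from $a$ in logarithmic space, and each symbol of $a$ from $(\hat a,D)$.

**Updates are sparse.** Increasing one symbol of $a$ by 1 turns one opening bracket into a closing bracket, and increases $D$ by 1. We claim that the string of $\hat a$ changes in at most four positions.

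Count closing brackets as $+1$ and opening brackets as $-1$. The unmatched closing brackets are the positions where the prefix sum, starting from 0, reaches a new maximum. The change adds 2 to all prefix sums from some position onward. So the set of unmatched closing brackets loses no element and gains at most two.

If $D\ge0$, the last $D$ elements of the old set and the last $D+1$ elements of the new set differ in at most three elements. Together with the changed bracket, this gives at most four positions. If $D<0$, apply the same argument from right to left, with the roles of the two bracket types and of the two words exchanged. This proves the claim. Changing one tape symbol arbitrarily therefore changes $\hat a$ in $O(\kappa)$ cells.

**Simulating the machine.** Store $\hat a$ in $n$ registers. Keep $D$ and the head position in the logarithmic work space. To read a symbol, decode it. To write a symbol, first compute the $O(\kappa)$ differences between the old and new balanced words, and store them. Then move tokens from registers above their target to registers below it, and update $D$. The totals agree, and no register leaves its range.

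The simulation takes polynomial time. Apart from the registers, it has polynomially many *control states*. We may assume that it erases its tapes before accepting, so that it has a single accepting configuration, known in advance.

**Forming the instructions.** Write the control state in binary, storing each bit as $(1,0)$ or $(0,1)$ in a pair of additional registers. Add one empty and one full spare register. We can check that a register holds at least $j$ tokens by moving $j$ tokens to the empty spare and back. We can check that it holds at most $j$ by moving $\kappa-j$ tokens into it from the full spare and back.

For each possible transition of the simulation, form one instruction. It checks the control state and the value of the register being read, if any. It then performs the token move, if any, and changes the control bits by moves within their pairs. Such an instruction can be executed exactly when its transition applies.

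List all these instructions, and repeat the list as many times as the time bound of the simulation. Take the initial and accepting configurations as the prescribed contents. Every executable selection of instructions is a computation, and every computation arises from such a selection. The instance has polynomial size and $n+O(\log\ell)$ registers. $\square$
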